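# When Greed Is Exact: A Square-Root Threshold for High-Order Parsing with Noisy Arc Scores and Few Local Optima per Conflict

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order non-projective parsing is NP-hard, yet greedy search usually finds the best tree. The proposed explanation is that the first-order score has few local optima and dominates the other features. We determine, up to a logarithmic factor, how much dominance is needed in a smoothed model. Arc scores carry independent Gaussian noise of scale $\sigma$, each higher-order feature reads the heads of at most $k$ words, and the features reading any one word have total range at most $\varepsilon$. We show that: a) the approximate local optima of any first-order score factor exactly over groups of words, which we call conflicts; b) if each conflict has at most $L$ such optima at tolerance $O(\sigma\sqrt{\ln n})$, and $\varepsilon\le\sigma/(120k\sqrt{L\ln L})$, then a randomized greedy method with lookahead finds and certifies the best tree with high probability, in polynomial time when $k$, $L$ and the number of features per word are bounded; c) once $\varepsilon$ exceeds a constant times $\sigma/\sqrt L$, with $L\ge3$, no polynomial-time method decodes all such models unless NP = RP.

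## 1 Introduction

Features that couple several arcs improve dependency parsers, but they make non-projective decoding NP-hard (McDonald and Pereira, 2006). This hardness is rarely felt in practice. Zhang, Lei, Barzilay and Jaakkola (2014) found that hill-climbing with random restarts matches dual decomposition as a decoder. They offered a two-part explanation. Learned first-order scores have few local optima, which they verified by counting. Higher-order features only refine the first-order score, so the full problem should be similarly easy. The second step was left as a hypothesis.

The step is not automatic. Independent ambiguities multiply, so a long sentence can have exponentially many nearly tied trees even if each ambiguity is simple. Arbitrarily weak features can encode a hard problem among those trees. An explanation must therefore limit both the complexity of the ambiguities and the precision with which ties can be arranged.

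We measure the first by the number $L$ of approximate local optima in a single ambiguity. We limit the second by Gaussian noise of scale $\sigma$ on the arc scores. The mean arc scores and all higher-order features are chosen by an adversary. For features of bounded order and bounded degree, with total range $\varepsilon$ per word, we prove

$$\varepsilon\le\frac{c\,\sigma}{\sqrt{L\ln L}}\ \Longrightarrow\ \text{exact decoding in polynomial time, with high probability,}$$

$$\varepsilon\ge\frac{C\,\sigma}{\sqrt{L}}\ \Longrightarrow\ \text{no such algorithm unless NP = RP,}$$

for every fixed $L\ge3$. The dominance ratio required does not depend on the sentence length. If $L$ may be any polynomial in the length $n$, the threshold lies at $\varepsilon=\sigma n^{-1/2\pm o(1)}$.

The algorithm behind the first statement makes one greedy decision per ambiguity, starting from a random tree. It differs from single-word hill-climbing in two ways. It moves all the words of an ambiguity together, and it looks ahead to the responses of other words. The bound on its error falls geometrically with the depth of lookahead, so logarithmic depth gives the exact optimum.

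The probabilistic part of the proof does not use trees. It gives a condition for exact MAP inference in general discrete models with Gaussian unary noise. For features of fixed order, this condition is optimal up to a constant factor unless NP = RP.

## 2 Related Work

**Why Hard Decoding Problems Are Easy** Dual decomposition certifies most parses in practice (Koo et al., 2010). Meshi et al. (2016) explain why tightness of such relaxations transfers from training data to test data. Lang et al. (2018) prove exactness for stable Potts models, and Kaznatcheev and Vazquez Alferez (2024) study single-peaked landscapes on which local search is efficient. In the worst case, sparse constraint problems are now reported to admit subexponential algorithms (see Gaspers, 2026). Our lower bounds assume only NP ≠ RP and are unaffected by this. We know of no earlier smoothed threshold for high-order non-projective decoding.

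**Optimization under Random Perturbations** Our model is one of smoothed analysis (Spielman and Teng, 2004). Beier and Vöcking (2006) characterize the smoothed complexity of linear objectives, whereas our objective is nonlinear and only its linear part is perturbed. Objectives of this form also arise in perturb-and-MAP inference (Hazan and Jaakkola, 2012).

The closest work is that of Gamarnik, Goldberg and Weber (2014). Our lookahead is a version of their cavity expansion, which builds on Weitz (2006). They obtain near-optimal solutions for pairwise networks with random rewards. Their explicit conditions require interactions to shrink at least quadratically with the degree. Our condition involves only the total interaction per word, allows adversarial features of any fixed order, and yields certified optima. The square-root law comes from measuring errors per changed word, together with a Gaussian bound on near ties.

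We also borrow three standard devices: dead-end elimination (Desmet et al., 1992), enumeration by walking a graph of solutions (Conte and Uno, 2019), and added Gaussian noise to separate a selection step from later analysis (Rasines and Young, 2023).

## 3 Method

### 3.1 Preliminaries

A sentence has words $1,\dots,n$, with $n\ge2$, and a root $0$. A tree $y$ gives each word $m$ a head $y(m)$ without forming a cycle. Its score is

$$S(y)=\sum_m w(y(m),m)+\sum_f f(y).$$

Every arc has a finite score. Each higher-order feature $f$ *reads* a set of at most $k$ words, meaning that its value depends only on their heads. Its *range* is $J_f=\max f-\min f$, and we discard features of range zero. Each word is read by at most $\Delta\ge1$ features, whose ranges sum to at most $\varepsilon>0$. Hence

$$\text{changing } d \text{ heads changes } \textstyle\sum_f f \text{ by at most } \varepsilon d. \tag{1}$$

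Grandparent, arbitrary-sibling and head-bigram features have $k=2$. A consecutive-sibling feature also reads the competing modifiers between the two siblings.

**Noise** The scores $w(h,m)$ are independent Gaussians with arbitrary means and standard deviations at least $\sigma$. The features are fixed before these scores are drawn. The algorithm sees $w$ but not the means. We put $\beta=\sigma\lceil3\sqrt{\ln n}\,\rceil$.

We count additions, subtractions, comparisons, Gaussian draws and feature evaluations as single steps. Our lower bounds concern algorithms that read polynomially many digits of each score. For rational features and parameters, that many digits suffice to simulate polynomially many steps. Indeed, only exponentially many integer linear forms can be tested, and each is either free of noise or very unlikely to be exponentially close to zero.

**Conflicts** Fix a tolerance $\tau\ge0$. A tree is a *$\tau$-local optimum* of $w$ if no single head change that keeps it a tree raises its first-order score by more than $\tau$. The case $\tau=0$ is the one counted by Zhang et al. (2014).

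For a set $X$ of words and $m\in X$, let $o_X(m)=\max_{h\notin X}w(h,m)$. Let $G_X$ be the directed graph on $X$ with a pointer $m\to h$ whenever $w(h,m)\ge o_X(m)-\tau$. Call $X$ *entangled* if $G_X$ is strongly connected. Singletons are entangled. Since $G_X\subseteq G_{X'}$ for $X\subseteq X'$, the union of two overlapping entangled sets is entangled. The maximal entangled sets therefore partition the words, and we call them *conflicts*.

Consider an assignment $a$ of heads to the words of a conflict $X$, with no cycle inside $X$. A word $h\in X$ is *below* $m$ if following $a$ from $h$ reaches $m$ without leaving $X$. Every word is below itself. All heads that are not below $m$ are *available* to $m$. The word $m$ is *content* if $w(a(m),m)\ge w(h,m)-\tau$ for every available $h$.

The assignments in which all words are content are the *states* of $X$, and they form the set $\Omega_X$. They are the $\tau$-local optima of the conflict taken alone. We call $w$ **$(\ell,L)$-simple** if, at tolerance $5\beta$, every conflict has at most $\ell$ words and at most $L$ states.

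### 3.2 Algorithm

**A Motivating Calculation** Write $W(a)=\sum_{m\in X}w(a(m),m)$, and let $d(a,b)$ be the number of words on which two states differ. Higher-order features can shift the comparison of $a$ with $b$ by $\varepsilon d(a,b)$. The noise in that comparison has scale at least $\sigma\sqrt{d(a,b)}$. This suggests a threshold near $\sigma/\sqrt\ell$. However, an undecided conflict can interact with many others, so undecided conflicts need not form small clusters. We resolve them by lookahead.

The *survivors* of a conflict are

$$C_X=\{a\in\Omega_X:\ W(a)-W(b)\ge-\varepsilon\,d(a,b)\ \text{ for all } b\in\Omega_X\}.$$

Figure 1 compares survivors using an estimate $B^t$ of their advantage, defined next.

> **Input:** scores $w$, features, parameters $\sigma,\varepsilon,\ell,L$, depth $t$
>
> 1. Set $w'=w+\sigma\xi$, with independent standard Gaussians $\xi$. Give up if some entry of $|\sigma\xi|$ exceeds $\beta$.
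> 2. Find the conflicts of $w'$ at tolerance $3\beta$ and list their states. Give up if a conflict has more than $\ell$ words or $L$ states.
> 3. Draw $y^0$ uniformly from $\prod_X\Omega_X$. Compute the survivors using $w$.
> 4. In each conflict, call $a\in C_X$ a *winner* if $B^t(I_{\rm all};a,b)>0$ for all other $b\in C_X$.
> 5. Give each conflict a winning state if it has one, and its state in $y^0$ otherwise.

Figure 1: Randomized greedy decoding with lookahead.

**Lookahead** A *subproblem* $I$ consists of a set of *free* conflicts and one copy of each feature. In each copy, every non-free conflict is fixed to some state. Different copies may use different states. The value $V(I)$ is the maximum, over the states of the free conflicts, of their first-order scores plus the sum of the copies.

In $I_{\rm all}$, every conflict is free. If $a$ is a state of a free conflict $X$, then $I|a$ makes $X$ non-free and fixes it to $a$ in every copy. Thus $V(I|a)$ does not involve the arc scores of $X$.

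A *query* $Q=(I,I',f)$ is a pair of subproblems that differ at most in their copy of $f$. Its value is $D(Q)=V(I)-V(I')$, which lies in $[-J_f,J_f]$.

We can pass from $I|a$ to $I|b$ by switching copies one at a time, in a fixed order. Only features that read a word on which $a$ and $b$ differ need switching. This gives at most $\ell\Delta$ queries $Q_j$, whose features have total range at most $\varepsilon d(a,b)$. The advantage of $a$ over $b$ is

$$B(I;a,b):=W(a)-W(b)+V(I|a)-V(I|b)=W(a)-W(b)+\sum_jD(Q_j).\tag{2}$$

We define $B^t$ by replacing each $D(Q_j)$ with an estimate $D^t(Q_j)$. At depth zero there are two modes:

- In *plain* mode, $D^0(Q)$ is the difference of the two copies of $f$ at $y^0$. Then $B^0(I_{\rm all};a,b)$ is the ordinary greedy comparison, with all other conflicts held at $y^0$.
- In *cautious* mode, $D^0(Q)=-J_f$. The output is declared *certified* if every conflict has a winner.

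Now let $t\ge1$. If $f$ reads no word of a free conflict, its two copies are constants and $D^t(Q)$ is their difference. Otherwise, let $X$ be the first free conflict containing a word that $f$ reads, and set

$$D^t(I,I',f)=\max\Big\{-J_f,\ \max_{a\in C_X}\Big[D^t(I|a,I'|a,f)+\min_{b\in C_X}B^{t-1}(I';a,b)\Big]\Big\}.\tag{3}$$

The recursion stays at depth $t$ for at most $k$ steps, since each step fixes a conflict that $f$ reads.

## 4 Analysis

All proofs are in the Appendix.

### 4.1 First-Order Parsing

**Factoring the Local Optima** The tree constraint is global. Among approximate local optima, however, it acts only inside conflicts.

**Theorem 1** *For any arc scores and any $\tau\ge0$: (a) the set of $\tau$-local optima is exactly $\prod_X\Omega_X$; (b) every conflict satisfies $|X|\le|\Omega_X|$; (c) the conflicts can be found in polynomial time, and their states can be listed in polynomial time per state.*

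At $\tau=0$, part (a) factors the count of Zhang et al. (2014). Our hypothesis bounds only the largest factor, so it allows exponentially many local optima in total. By (b), we may always take $\ell\le L$. By (c), the hypothesis can be checked on a given sentence in time polynomial in $n$ and $L$.

### 4.2 Higher-Order Parsing

**Exact Decoding** Our main result holds in the noise model of Section 3.1.

**Theorem 2** *Let $L\ge2$ and $1\le\ell\le L$, and suppose that*

$$\rho:=\frac{60\,k\,\varepsilon\sqrt{\ell\ln L}}{\sigma}\le\frac12 .$$

*Run Figure 1 with depth $t\ge0$, in either mode.*

*(a) The probability that $w$ is $(\ell,L)$-simple and the algorithm fails to return the best tree is at most $n\rho^{t+1}+n^{-2}$. In cautious mode, this holds even if an uncertified output counts as a failure. For the head of any one word, the bound is $\rho^{t+1}+n^{-2}$.*

*(b) A certified output is always optimal.*

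*(c) The running time is at most $\mathrm{poly}(n,L,\Delta)\cdot(L^{k+3}\Delta)^{t+1}$.*

Taking $t+1=\lceil3\ln n/\ln(1/\rho)\rceil$ makes the failure probability at most $2n^{-2}$. For fixed $k$, the running time is then:

- polynomial if $L$ and $\Delta$ are bounded;
- $n^{O(\log n)}$ if $L$ and $\Delta$ are polynomial in $n$;
- polynomial if $L$ and $\Delta$ are polynomial in $n$ and $\varepsilon\le\sigma n^{-1/2-\delta}$ for a fixed $\delta>0$, since we may take $\ell\le n$.

**Beyond Trees** Theorem 2 rests on a statement about *product models*. In such a model, the words are partitioned into fixed blocks of at most $\ell$ words. Each block has a fixed nonempty set of at most $L$ states, which are arbitrary assignments of labels to its words. The score has the same form as $S$, with labels in place of heads. Lines 3–5 of Figure 1 apply with blocks in place of conflicts.

**Theorem 3** *In a product model with $L\ge2$, let the first-order scores be independent Gaussians with arbitrary means and standard deviation $s$. Suppose that $42k\varepsilon\sqrt{\ell\ln L}/s\le\rho\le\frac12$. Then for each block, with probability at least $1-\rho^{t+1}$, its state in the maximizer is its only winner. In cautious mode, every winner is the block's state in every maximizer, whatever the scores.*

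The case $\ell=1$ is a Markov random field with $L$ labels. The degree $\Delta$ affects the running time but does not appear in the condition.

### 4.3 Hardness

**Theorem 4** *There is an absolute constant $C$ for which the following holds unless NP = RP. For neither class below does a randomized polynomial-time algorithm find the maximizer of every model with probability $2/3$, taken over the noise and its own coins.*

*(a) Parsing models with noise $\sigma$, head-bigram features, $k=2$, $\Delta=1$ and $\varepsilon=C\sigma/\sqrt L$, whose scores are $(L,L)$-simple with probability at least $1-n^{-2}$. Here $L\ge3$ is any fixed integer, or $L=\Theta(n^\alpha)$ for any fixed $0<\alpha<1$.*

*(b) Product models with noise $s$, $k=2$, $\Delta=3$ and $\varepsilon=Cs/\sqrt{\ell\ln L}$, for any fixed $\ell\ge1$ and $L\ge2$.*

For fixed $k\ge2$, Theorem 3 is thus tight up to a constant, and Theorem 2 with $\ell=L$ is tight up to $O(\sqrt{\ln L})$. Letting $\alpha$ approach 1 gives hardness at $\varepsilon=\sigma n^{-1/2+\delta}$ for every fixed $\delta>0$. In particular, no constant dominance ratio suffices without a bound on the conflicts. Both parts of the explanation of Zhang et al. (2014) are needed.

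## 5 Conclusions

Under Gaussian noise on the arcs, few local optima per conflict and first-order dominance together permit exact, certified decoding with features of bounded order. The required dominance grows as the square root of the number of local optima per conflict, up to a logarithmic factor.

The guarantee is for greedy search with lookahead, not for the original single-word hill-climber. It gives little for global features that read many words. It counts approximate local optima, which can outnumber exact ones, and we have not measured this count or the dominance ratio on treebanks. Whether the logarithmic factor is needed for trees remains open.

## Appendix

### A. Proof of Theorem 1

**Part (a).** Choose a state for each conflict. Suppose the combined assignment has a cycle. It must visit at least two conflicts, and we let $U$ be the union of those it visits. A content word $m\in X$ has a head of score at least $o_X(m)-\tau\ge o_U(m)-\tau$. So $G_U$ contains the cycle as well as each $G_X$. Then $U$ is entangled, contradicting maximality.

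The assignment is therefore a tree. Any legal new head for $m$ is a non-descendant of $m$, and so is available to it. Hence the tree is a $\tau$-local optimum.

Conversely, let $y$ be a $\tau$-local optimum. Say that $m$ *wants* $h$ if $w(h,m)>w(y(m),m)+\tau$. Such an $h$ must be a descendant of $m$. Form a graph on the words in which each word points to its head, unless that is the root, and to every word it wants.

Let $Z$ be a strongly connected component of this graph. If $m\in Z$ wants $h$, then the pointer $m\to h$ and the tree path from $h$ to $m$ form a cycle, so that path lies in $Z$. In particular, $m$ wants nothing outside $Z$, which gives $w(y(m),m)\ge o_Z(m)-\tau$. All pointers inside $Z$ therefore belong to $G_Z$. Thus $Z$ is entangled and lies in one conflict. Every head that $m$ wants is then below $m$ within that conflict, so $m$ is content.

**Repair.** Given an acyclic assignment on $X$, repeatedly move a discontented word to its best available head. This preserves acyclicity and strictly raises the score of that word. After at most $n|X|$ moves we reach a state.

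**Part (b).** Fix $m\in X$. By strong connectivity, $G_X$ has a spanning tree directed toward $m$. Use its pointers as heads, attach $m$ to its best head outside $X$, and repair.

Each word $u\ne m$ always has a head of score at least $o_X(u)-\tau$. If it moves, its new head scores more than $o_X(u)$ and so lies in $X$. Thus all of $X$ stays below $m$, and $m$ stays content. We obtain a state in which $m$ alone has its head outside $X$. Different words $m$ give different states.

**Part (c).** Start with a single part containing all words, and repeatedly split a part $X$ into the strongly connected components of $G_X$. No entangled set is ever split, and the final parts are entangled. They are therefore the conflicts.

Call a state a *neighbor* of $a$ if it results from changing at most two heads of $a$, to give an acyclic assignment, and then repairing by a fixed rule. A state has polynomially many neighbors. It suffices to show that every state $z$ is reachable from every other, since a graph search then lists $\Omega_X$.

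We adapt the bottom-up reachability argument of Zhang et al. (2014). Order $X$ as $m_1,m_2,\dots$ so that each word follows all other words below it in $z$. Suppose $a$ agrees with $z$ on $m_1,\dots,m_{i-1}$. Give $m_i$ the head $z(m_i)$. This creates at most one cycle. As $z$ is acyclic, such a cycle contains a word outside $\{m_1,\dots,m_i\}$, and we attach that word to the root.

While $m_1,\dots,m_i$ keep their heads, each of them has below it every word that is below it in $z$. They are therefore content, and repair never moves them. The resulting neighbor agrees with $z$ on $m_1,\dots,m_i$. Induction finishes the proof. ∎

### B. Near Ties

In Appendices B and C we work under the hypotheses of Theorem 3. Put $R=\sqrt{\ell\ln L}/s$, so that

$$k\varepsilon R\le\rho/42\le1/84.\tag{4}$$

Fix a block, and identify each state with the 0/1 vector of its (label, word) pairs. Then $W(a)=\langle w,a\rangle$ and $\|a\|^2\le\ell$. For any states $a,b,c$,

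$$\langle a,a-c\rangle=d(a,c),\qquad|\langle b,a-c\rangle|\le d(a,c).$$

Let $C(\eta)$ be the set of survivors defined with $\eta$ in place of $\varepsilon$. It is nonempty and grows with $\eta$.

**Lemma 1** *If $0<\eta\le1/(3R)$, then $\mathbb E|C(\eta)|^2\le e^{6\eta R}$.*

*Proof.* For an ordered pair of states $a,b$, possibly equal, let $A_{ab}$ be the set of vectors $v$ such that $a$ maximizes $\langle v,\cdot\rangle$ and $b$ maximizes $\langle v-2\eta a,\cdot\rangle$ over the states. Outside a null set, $v$ determines first $a$ and then $b$. So the probabilities $p_{ab}=\Pr[w\in A_{ab}]$ sum to 1.

Suppose $a,b\in C(\eta)$, and let $u=2\eta a+\eta b$. For every state $c$,

$$\langle w+u,a-c\rangle\ge(-\eta+2\eta-\eta)\,d(a,c)=0,\qquad\langle w+\eta b,b-c\rangle\ge0 .$$

Hence $w+u\in A_{ab}$. Also $\|u\|^2\le9\eta^2\ell$.

The density of $w+u$ relative to that of $w$ has $r$-th moment $\exp(r(r-1)\|u\|^2/2s^2)$. For $0<\theta<1$, Hölder's inequality with $r=1/\theta$ gives

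$$\Pr[a,b\in C(\eta)]\le p_{ab}^{\,1-\theta}\exp\frac{9\eta^2\ell}{2\theta s^2}.$$

There are at most $L^2$ pairs, so $\sum p_{ab}^{1-\theta}\le L^{2\theta}$ by concavity. Choose $\theta=3\eta R/(2\ln L)$, which is below 1. Then $L^{2\theta}$ and the exponential factor both equal $e^{3\eta R}$. ∎

**Lemma 2** *There are numbers $q_{ab}$, for ordered pairs $a\ne b$, such that every interval $T$ satisfies*

$$\Pr[a,b\in C(\varepsilon)\text{ and }W(a)-W(b)\in T]\le q_{ab}|T|,$$

*and $\sum_{a\ne b}d(a,b)\,q_{ab}\le20R$.*

*Proof.* Fix $a\ne b$, and put $d=d(a,b)$ and $Z=W(a)-W(b)$. The variable $Z$ is Gaussian with variance $2ds^2$, and we write $\varphi$ for its density. We can decompose

$$w=w^\perp+Z\,\frac{a-b}{2d},$$

with $w^\perp$ independent of $Z$. Let $g(x)$ be the probability, over $w^\perp$, that $a,b\in C(\varepsilon)$ when $Z=x$. The first claim holds with $q_{ab}=\sup_x\varphi(x)g(x)$.

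Let $\eta=1/(6R)$, which is at least $\varepsilon$ by (4). Changing $Z$ by at most $\eta d$ changes each difference $W(c)-W(c')$ by at most $\eta\,d(c,c')$. So states that were in $C(\varepsilon)$ before the change are in $C(2\eta)$ after it. Therefore, for every $x$,

$$\Pr[a,b\in C(2\eta)]\ge g(x)\int_{-\eta d}^{\eta d}\varphi(x+r)\,dr .$$

Whatever the mean of $Z$, we have $\varphi(x+r)+\varphi(x-r)\ge2\varphi(x)e^{-r^2/(4ds^2)}$. For $|r|\le\eta d$,

$$\frac{r^2}{4ds^2}\le\frac{\eta^2\ell}{4s^2}=\frac1{144\ln L}<0.02 .$$

The integral is thus at least $1.96\,\eta d\,\varphi(x)$. It follows that $d\,q_{ab}\le3.1R\,\Pr[a,b\in C(2\eta)]$. By Lemma 1, these probabilities sum over $a\ne b$ to at most $e^2-1$. Finally, $3.1(e^2-1)<20$. ∎

### C. Proof of Theorem 3

Condition on $y^0$, which is independent of the scores.

**The exact recursion.** Consider a query $(I,I',f)$ to which (3) applies, with block $X$. Write $J=J_f$ and $C=C_X$. Fixing blocks does not increase the range of a feature, so (1) holds in every subproblem. Hence any maximizer of a subproblem in which $X$ is free uses a survivor of $X$. This gives

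$$V(I)=\max_{a\in C}\,[W(a)+V(I|a)],$$

and likewise for $I'$. Put $u_a=D(I|a,I'|a,f)$ and $B_{ab}=B(I';a,b)$. Subtracting the two maxima, and using $D\ge-J$, we get

$$D(I,I',f)=\Phi(u,B):=\max\Big\{-J,\ \max_{a\in C}\big[u_a+\min_{b\in C}B_{ab}\big]\Big\}.$$

Equation (3) says that $D^t=\Phi(\hat u,\hat B)$, where hats denote the estimates used there. We have $B_{aa}=\hat B_{aa}=0$. By induction, every estimate of a query on $f$ therefore lies in $[-J,J]$.

**The error in one step.** Let $\psi$ be the projection of the real line onto $[-2J,0]$. Replacing each $B_{ab}$ by $\psi(B_{ab})$ leaves $\Phi$ unchanged. Indeed, the inner minimum is never positive, and if it is at most $-2J$ then the bracket is at most $-J$. The same holds for the estimates. Consequently

$$|D^t-D|\le\sum_{a\in C}|\hat u_a-u_a|+\sum_{a,b\in C,\ a\ne b}|\psi(\hat B_{ab})-\psi(B_{ab})|.\tag{5}$$

Write $B_{ab}=Z_{ab}+K_{ab}$ and $\hat B_{ab}=Z_{ab}+\hat K_{ab}$, where $Z_{ab}=W(a)-W(b)$. For fixed $a,b\in\Omega_X$, the quantities $u_a,\hat u_a,K_{ab},\hat K_{ab}$ come from subproblems in which $X$ is not free. They depend only on the scores of other blocks. In contrast, $C$ and $Z_{ab}$ depend only on the scores of $X$.

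The term $|\psi(\hat B_{ab})-\psi(B_{ab})|$ is the integral of the indicator of $\{-2J<Z_{ab}+x<0\}$ over $x$ between $K_{ab}$ and $\hat K_{ab}$. Averaging first over the scores of $X$, and applying Lemma 2, turns (5) into

$$\mathbb E|D^t-D|\le\sum_a\Pr[a\in C]\ \mathbb E|\hat u_a-u_a|+2J\sum_{a\ne b}q_{ab}\,\mathbb E|\hat K_{ab}-K_{ab}|.\tag{6}$$

**Contraction.** Let $e_{t,j}$ be the maximum of $\mathbb E|D^t-D|/J_f$ over all queries whose feature $f$ reads at most $j$ free blocks. Let $e_t=e_{t,k}$. Then $e_0\le2$, and $e_{t,0}=0$ for $t\ge1$.

The features in (2) have total range at most $\varepsilon d(a,b)$, so in (6)

$$\mathbb E|\hat K_{ab}-K_{ab}|\le\varepsilon\,d(a,b)\,e_{t-1}.$$

Lemma 1 and Jensen's inequality give $\mathbb E|C|\le\nu:=e^{3\varepsilon R}$. Together with Lemma 2, this yields

$$e_{t,j}\le\nu\,e_{t,j-1}+40\varepsilon R\,e_{t-1}.$$

By (4), $\nu^k\le e^{1/28}<1.05$. Hence $e_t\le40k\varepsilon R\,\nu^k e_{t-1}\le\rho\,e_{t-1}$, and so $e_t\le2\rho^t$.

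**The decisions.** Fix a block. Now let $B_{ab}=B(I_{\rm all};a,b)$ and $\hat B_{ab}=B^t(I_{\rm all};a,b)$, split into $Z_{ab}$, $K_{ab}$ and $\hat K_{ab}$ as before. Call an ordered pair of distinct survivors *bad* if zero lies in the closed interval between $B_{ab}$ and $\hat B_{ab}$.

Given the scores of the other blocks, badness confines $Z_{ab}$ to an interval of length $|\hat K_{ab}-K_{ab}|$. By Lemma 2, a bad pair exists with probability at most

$$\sum_{a\ne b}q_{ab}\,\varepsilon\,d(a,b)\,e_t\le40\varepsilon R\,\rho^t\le\rho^{t+1}.$$

Let $a^*$ be the block's state in the maximizer, which is almost surely unique. It is a survivor, and $B_{a^*b}\ge0\ge B_{ba^*}$ for all $b$. If no pair is bad, then $\hat B_{a^*b}>0>\hat B_{ba^*}$ for every other survivor $b$. So $a^*$ is the only winner.

**Cautious mode.** Here $D^0\le D$. Since $\Phi$ is nondecreasing in its arguments, induction gives $D^t\le D$ and $B^t\le B$. A winner $a$ therefore has $B_{ab}>0$ for every other survivor $b$. It is thus the block's state in every maximizer. ∎

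### D. Proof of Theorem 2

Write each arc's noise as a Gaussian of variance $\sigma^2$ plus an independent remainder, and condition on the remainders. We may thus assume that each score has variance exactly $\sigma^2$, with some mean vector $\mu$.

Let $\mathcal E$ be the event that line 1 does not give up. There are $n^2$ arcs, and $\Pr[|\xi|>x]\le e^{-x^2/2}$ for a standard Gaussian. So $\mathcal E$ fails with probability at most $n^{-2}$. On $\mathcal E$, two facts hold.

- *The product in line 3 contains every best tree.* By (1), a best tree is an $\varepsilon$-local optimum of $w$. The condition $\rho\le\frac12$ implies $\varepsilon\le\beta$, so the tree is a $3\beta$-local optimum of $w'$. Theorem 1(a) now applies.
- *If $w$ is $(\ell,L)$-simple, line 2 does not give up.* A conflict $X'$ of $w'$ at tolerance $3\beta$ is entangled for $w$ at tolerance $5\beta$. It therefore lies in a conflict $X$ of $w$. Likewise, every $3\beta$-local optimum of $w'$ is a $5\beta$-local optimum of $w$. By Theorem 1(a), distinct states of $X'$ extend to such trees, and these restrict to distinct states of $X$.

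The first fact and the last sentence of Theorem 3 prove (b).

For (a), consider the algorithm without the test in line 1, and condition on $w'$. This fixes the conflicts and their states. Conditionally, the entries of $w$ are independent Gaussians with mean vector $(\mu+w')/2$ and standard deviation $s=\sigma/\sqrt2$. Since $42\sqrt2<60$, Theorem 3 applies whenever line 2 does not give up. Each conflict then fails to have the correct unique winner with probability at most $\rho^{t+1}$. A union bound over at most $n$ conflicts, together with the two facts and the bound on $\mathcal E$, proves the claim for the tree. For a single word, only its own conflict matters.

For (c), line 2 takes time $\mathrm{poly}(n,L)$ by Theorem 1(c). Line 4 issues at most $nL^2\ell\Delta$ queries. A query of depth $i\ge1$ expands into at most $2L^k$ queries of the same depth, and at most $2L^{k-1}$ of these use (3). Together they issue at most $2L^{k-1}\cdot L^2\ell\Delta\le L^{k+3}\Delta$ queries of depth $i-1$. The bound follows. ∎

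### E. Proof of Theorem 4

There is a constant $\gamma>0$ such that approximating Max-Cut within a factor $1-\gamma$ is NP-hard on 3-regular graphs (Berman and Karpinski, 1999). Take such a graph with $N$ vertices. Its maximum cut has at least $3N/4$ edges.

**Part (a).** Let $\ell=3\lfloor L/3\rfloor\ge L/2$ and $n=N\ell$. For growing $L$, take $L=\Theta(N^{\alpha/(1-\alpha)})$. Each vertex $u$ receives a chain of words $u_1,\dots,u_\ell$. With $A=10n(\beta+\varepsilon)$, the mean scores for $u_i$ are as follows.

| Head of $u_i$ | Mean score |
|---|---|
| $u_{i-1}$, for $i>1$ | $0$ |
| $u_{i+1}$, for $i<\ell$ | $-A$ |
| root, for $i=\ell$ | $-2A$ |
| root, for $i=1$ | $-(\ell+1)A$ |
| root, for $1<i<\ell$ | $-(\ell+2)A$ |
| any other head | $-(\ell+3)A$ |

Let *shape $j$* of a chain attach $u_j$ to the root, and every other word to its chain neighbor in the direction of $u_j$. Shapes $1$ and $\ell$ differ on every word, and both have mean score $-(\ell+1)A$. Every other shape has mean score at most $-(\ell+3)A$.

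Divide each chain into three equal groups, one for each incident edge. For each edge, match its two groups, and place matched words next to each other in the sentence. Each matched pair gets a head-bigram feature. It equals $\varepsilon$ if exactly one of the two words has its shape-1 head, and zero otherwise. Thus $k=2$ and $\Delta=1$.

With probability at least $1-n^{-2}$, all noise terms have magnitude at most $\beta$. Assume this. Each word then ranks its heads in the order of the table, with gaps of at least $A-2\beta>\max(5\beta,\varepsilon)$ between the rows that apply to it. The root is always a legal head. So in a local optimum at tolerance $5\beta$ or $\varepsilon$, each word takes its best legal head, which is a chain neighbor or the root.

In such a tree, let $j$ be the first index in a chain for which the head of $u_j$ is not $u_{j+1}$. That head cannot be $u_{j-1}$, so it is the root. Then $u_{j+1}$ takes $u_j$, next $u_{j+2}$ takes $u_{j+1}$, and so on. The chain has shape $j$.

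Moreover, $o_X(m)\ge w(0,m)$ for every $X$, so no pointer of any $G_X$ joins two chains. Each conflict lies in one chain and, by Theorem 1(a), has at most $\ell$ states. Hence $w$ is $(L,L)$-simple.

The best tree is an $\varepsilon$-local optimum, so each of its chains has a shape. Only shapes $1$ and $\ell$ occur, because replacing any other shape by shape 1 gains at least $2A-2\ell\beta-\ell\varepsilon>0$. Encode these two shapes by $x_u\in\{0,1\}$. Up to a term independent of $x$, the score is

$$\frac{\varepsilon\ell}{3}\,\mathrm{cut}(x)+\sum_ux_u\zeta_u,\tag{7}$$

where $\zeta_u$ is a centered Gaussian of variance $2\ell\sigma^2$.

The maximizer of (7) falls short of the maximum cut by at most $3\sum_u|\zeta_u|/(\varepsilon\ell)$. By Markov's inequality, with probability at least $0.9$ this is at most

$$\frac{30N\sigma\sqrt{2\ell}}{\varepsilon\ell}\le\frac{60N}{C}.$$

Take $C\ge80/\gamma$. Sampling the noise and running the supposed decoder then gives a $(1-\gamma)$-approximate cut with probability at least $2/3-0.1-n^{-2}>1/2$. This implies NP = RP.

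**Part (b).** Give each vertex a block of $\ell$ words with $2M$ states, where $M=\lfloor L/2\rfloor$. State $j$ assigns label $j$ to every word, and all means are zero. Split the labels into two classes of size $M$. For each edge $uv$ and each $i\le\ell$, add a feature equal to $\varepsilon/3$ if the $i$-th words of the two blocks have labels in different classes, and zero otherwise.

Maximizing within classes again gives (7). Now $\zeta_u$ is the difference of two independent maxima, each of $M$ independent centered Gaussians with variance $\ell s^2$. The maximum of $M$ independent standard Gaussians has variance $O(1/\ln(2M))$ (see Chatterjee, 2014). Hence $\mathbb E|\zeta_u|=O(s\sqrt{\ell/\ln L})$. With probability at least $0.9$ the shortfall is again $O(N/C)$, and we conclude as in part (a) for large enough $C$. ∎

## References

R. Beier and B. Vöcking. 2006. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4).

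P. Berman and M. Karpinski. 1999. On some tighter inapproximability results. In *ICALP*.

S. Chatterjee. 2014. *Superconcentration and Related Topics*. Springer.

A. Conte and T. Uno. 2019. New polynomial delay bounds for maximal subgraph enumeration by proximity search. In *STOC*.

J. Desmet, M. De Maeyer, B. Hazes, and I. Lasters. 1992. The dead-end elimination theorem and its use in protein side-chain positioning. *Nature*, 356.

D. Gamarnik, D. A. Goldberg, and T. Weber. 2014. Correlation decay in random decision networks. *Mathematics of Operations Research*, 39(2).

S. Gaspers. 2026. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699.

T. Hazan and T. Jaakkola. 2012. On the partition function and random maximum a-posteriori perturbations. In *ICML*.

A. Kaznatcheev and S. Vazquez Alferez. 2024. When is local search both effective and efficient? arXiv:2410.02634.

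T. Koo, A. M. Rush, M. Collins, T. Jaakkola, and D. Sontag. 2010. Dual decomposition for parsing with non-projective head automata. In *EMNLP*.

H. Lang, D. Sontag, and A. Vijayaraghavan. 2018. Optimality of approximate inference algorithms on stable instances. In *AISTATS*.

R. McDonald and F. Pereira. 2006. Online learning of approximate dependency parsing algorithms. In *EACL*.

O. Meshi, M. Mahdavi, A. Weller, and D. Sontag. 2016. Train and test tightness of LP relaxations in structured prediction. In *ICML*.

D. G. Rasines and G. A. Young. 2023. Splitting strategies for post-selection inference. *Biometrika*, 110(3).

D. A. Spielman and S.-H. Teng. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3).

D. Weitz. 2006. Counting independent sets up to the tree threshold. In *STOC*.

Y. Zhang, T. Lei, R. Barzilay, and T. Jaakkola. 2014. Greed is good if randomized: New inference for dependency parsing. In *EMNLP*.
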